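\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diff}{diff}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Sublinear Penalties Give Exact QUBO Relaxations of the Sparsest $k$-Subgraph Problem for Every Graph and Almost Every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how large the quadratic penalty parameter $\mu$ must be for the augmented Lagrangian QUBO relaxation of the sparsest $k$-subgraph problem to be exact. The known guarantees for general graphs need $\mu$ of order $k$. We prove that in every graph on $n$ vertices, $\mu=\delta n$ suffices for all but $\exp(O(\delta^{-2}))$ values of $k$. This bound does not depend on the graph or its size. In particular, $\mu=O(n/\sqrt{\log n})$ suffices for almost every $k$. We construct graphs in which $99\%$ of the values of $k$ need $\mu=\Omega(n/\sqrt{\log n\log\log n})$, so the result is nearly optimal. We also give a spectral penalty parameter that is valid for every $k$.
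\end{abstract}

{\small\noindent\textbf{Math. Subj. Class. (2020):} 90C27, 05C35}

\section{Introduction}

\subsection{Motivation and related work}

Let $G$ be a simple graph on $n$ vertices with adjacency matrix $A$. The sparsest $k$-subgraph problem asks for $k$ vertices that span as few edges as possible:
\begin{equation}\tag{SkS}\label{sks}
m_k:=\min\Big\{\tfrac12x^TAx \;\Big|\; e^Tx=k,\ x\in\{0,1\}^n\Big\}.
\end{equation}
To pass this problem to a solver for quadratic unconstrained binary optimization (QUBO), one replaces it by
\begin{equation}\tag{SkS-AL}\label{al}
\min\Big\{\tfrac12x^TAx+\lambda(k-e^Tx)+\tfrac{\mu}{2}(e^Tx-k)^2 \;\Big|\; x\in\{0,1\}^n\Big\}.
\end{equation}
The relaxation is \emph{exact} if all its minimizers solve \eqref{sks}. The parameter $\mu$ is added to every coupling, whereas an edge contributes only $1$. On hardware of limited precision, one therefore wants exactness with a small $\mu$.

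Bihani, Ku\v zel, Povh and Pucher \cite[Theorem 12]{BKPP} determined when $\mu=0$ works. The condition is $A_k<\lambda<B_k$, where
\[
A_k=\max_{\ell<k}\frac{m_k-m_\ell}{k-\ell},\qquad B_k=\min_{\ell>k}\frac{m_\ell-m_k}{\ell-k}.
\]
If the differences $\diff_\ell=m_\ell-m_{\ell-1}$ are nondecreasing, then $A_k\le B_k$ for all $k$, but this hypothesis can fail. For arbitrary graphs, they proved exactness with $\mu=k$ \cite[Lemma 20]{BKPP}.

The closest later work is by Ku\v zel, Koniorczyk and Povh \cite{KKP}, whose parameter $\eta$ is our $\mu/2$. When $A_k>B_k$, their Theorem 2.2 places the infimum of the admissible $\mu$ between $\diff_k-\diff_{k+1}$ and $A_k-B_k$. They show that both quantities are NP-hard to compute. Their Corollary 4.3 gives the explicit condition $\mu>\min\{\tilde m_k,k-1\}$, where $\tilde m_k$ is the value of any feasible solution. Exact penalties for general linear constraints are treated in \cite{GW}.

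These guarantees are linear in $k$ in the worst case, and for a single $k$ this is unavoidable (Section \ref{sec:exact}). We show that no graph can be this bad for many values of $k$ comparable to $n$.

\subsection{Our contribution and outline}

We say that $\mu$ \emph{suffices} for $k$ if \eqref{al} is exact for this $\mu$ and some $\lambda$. Our results are the following.

\begin{itemize}
\item The main result is Theorem \ref{main}. In every graph, and for every $K\le n$, the penalty $\mu=\delta K$ suffices for all but
\[
\exp\big(O(\delta^{-2}\log^2(2n/K))\big)
\]
values $k\le K$. Hence $\mu=O(n/\sqrt{\log n})$ suffices for all but $\sqrt n$ values of $k$.

\item The reason is that the monotonicity assumed in \cite{BKPP} holds approximately in every graph. The sequence $\{\diff_\ell\}$ can fall by $\delta n$ only $\exp(O(\delta^{-2}))$ times (Theorem \ref{drops}).

\item Theorem \ref{spectral} gives a penalty, computed from two eigenvalues, that suffices for every $k$.

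\item Section \ref{sec:lower} shows that the exponent $2$ of $1/\delta$ and the factor $\log^2(2n/K)$ are each optimal. The order $n/\sqrt{\log n}$ is optimal up to a factor $\sqrt{\log\log n}$.
\end{itemize}

\subsection{Terminology and notation}

We write $e$ for the all-ones vector, $I$ for the identity matrix and $J$ for the all-ones matrix. A vector $x\in\{0,1\}^n$ is identified with a set of vertices, and $|x|=e^Tx$. Then $f(x)=\frac12x^TAx$ counts the edges inside $x$, and $(Ax)_v$ counts the neighbors of $v$ in $x$. We call $x$ a \emph{sparsest $\ell$-set} if $|x|=\ell$ and $f(x)=m_\ell$. We have $m_0=0$ and $0\le\diff_\ell\le\ell-1$.

The Hamming distance is $d(x,y)$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Throughout, $k$ and $K$ are integers with $1\le k\le n-1$ and $1\le K\le n$.

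We use Hoeffding's inequality \cite{Hoe}. If $X$ is a sum of $r$ independent variables, each lying in an interval of length $w$, then
\[
\Pr(|X-\mathbb EX|\ge\tau)\le2\exp\big(-2\tau^2/(rw^2)\big).
\]
By \cite[Theorem 4]{Hoe}, the same bound with $w=1$ holds for a sum of independent hypergeometric variables of total sample size at most $r$.

\section{Exactness of the augmented Lagrangian relaxation}\label{sec:exact}

In this section, we express the smallest penalty through the sequence $\{m_\ell\}$. Define
\begin{equation}\label{muk}
\mu_k:=\max_{\substack{1\le j\le k\\ 1\le i\le n-k}}\ \frac{2}{i+j}\left(\frac{m_k-m_{k-j}}{j}-\frac{m_{k+i}-m_k}{i}\right)
\end{equation}
and, with the same ranges of $i$ and $j$,
\[
A_k(\mu):=\max_j\Big\{\frac{m_k-m_{k-j}}{j}-\frac{\mu j}{2}\Big\},\qquad
B_k(\mu):=\min_i\Big\{\frac{m_{k+i}-m_k}{i}+\frac{\mu i}{2}\Big\}.
\]
The first lemma is the elementary comparison that also underlies \cite[Theorem 12]{BKPP} and \cite[Theorem 2.1]{KKP}.

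\begin{lem}\label{threshold}
The relaxation \eqref{al} is exact if and only if $A_k(\mu)<\lambda<B_k(\mu)$. Such a $\lambda$ exists if and only if $\mu>\mu_k$, and then $B_k(\mu)-A_k(\mu)\ge\mu-\mu_k$.
\end{lem}

\begin{proof}
Exactness means that $m_\ell+\lambda(k-\ell)+\frac\mu2(\ell-k)^2>m_k$ for all $\ell\ne k$. Substituting $\ell=k-j$ and $\ell=k+i$ gives the first claim. If $\mu_{ij}$ denotes the term maximized in \eqref{muk}, then $B_k(\mu)-A_k(\mu)=\min_{i,j}\frac{i+j}{2}(\mu-\mu_{ij})$. This gives the other claims.
\end{proof}

If $\mu\ge\max\{0,\mu_k+1\}$, we need not know $\lambda$ in advance. The interval $[A_k(\mu),B_k(\mu)]$ has length at least $1$ and lies in $[-\mu/2,k+\mu/2]$. A minimizer with $|x|<k$ shows that $\lambda\le A_k(\mu)$, and one with $|x|>k$ shows that $\lambda\ge B_k(\mu)$. A minimizer with $|x|=k$ solves \eqref{sks}. Thus bisection solves \eqref{sks} with at most $1+\log_2(k+\mu)$ calls to an exact QUBO solver.

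Next, we trace a large value of $\mu_k$ to a nearby fall of $\{\diff_\ell\}$. For $1\le\ell\le n-1$, let $D_\ell:=\diff_\ell-\diff_{\ell+1}$.

\begin{lem}\label{local}
For every $k$ there is an $\ell$ with $D_\ell\ge\mu_k$. If $\mu_k>0$, it can be chosen with $|\ell-k|<2k/\mu_k$.
\end{lem}

\begin{proof}
Let $i,j$ attain the maximum in \eqref{muk}. Choose $a\in\{k-j+1,\dots,k\}$ and $b\in\{k+1,\dots,k+i\}$ uniformly. Then $\mathbb E(b-a)=(i+j)/2$ and
\[
\frac{i+j}{2}\,\mu_k=\mathbb E(\diff_a-\diff_b)=\mathbb E\sum_{\ell=a}^{b-1}D_\ell .
\]
Hence $D_\ell\ge\mu_k$ for some $k-j<\ell<k+i$. The middle expression is less than $k$, so $i+j<2k/\mu_k$ if $\mu_k>0$.
\end{proof}

A single $\mu_k$ can be large. Join every vertex of a stable set of size $k-1$ to every vertex of a cycle of length $k+1$. Then $n=2k$, $m_{k-1}=0$, $m_k=k-1$ and $m_{k+1}\le k+1$, so $\mu_k\ge D_k\ge k-3$. A sublinear bound for all graphs must therefore allow exceptional values of $k$.

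\section{Exact relaxations with small penalty parameters}

Between two falls, the sequence $\{\diff_\ell\}$ must rise or move to a lower level. We will show that a quick rise produces a sparsest set $x$ whose degrees $(Ax)_v$ leave a wide interval almost empty, and that there are few such sets. Configurations with a gap of this kind are called gapped states in the theory of spin glasses; see, for instance, \cite{HS}. We abbreviate
\[
\Psi(K,t):=(K/t)^2\log^2(2n/K).
\]

\subsection{Counting sets with different degrees}

The proof of the next lemma applies Maurey's sampling method \cite{Pis} at each dyadic scale.

\begin{lem}\label{count}
Let $0<g\le K$, and let $W\subseteq\{0,1\}^n$ consist of sets of size at most $K$. Suppose that for all distinct $x,y\in W$, at least $d(x,y)/2$ vertices $v$ satisfy $|(Ax)_v-(Ay)_v|\ge g$. Then $|W|\le\exp(C\Psi(K,g))$.
\end{lem}

\begin{proof}
We may assume that $W\neq\emptyset$. Let $N(s)$ be the largest number of members of $W$ within distance $s$ of one member. Since $|(Ax)_v-(Ay)_v|\le d(x,y)$, we have $N(s)=1$ for $s<\max\{g,1\}$. We claim that for every integer $s$ with $g\le s\le4K$,
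\begin{equation}\label{scale}
N(s)\le2(6n/s)^rN(s/2),\qquad r:=\big\lceil8(s/g)^2\log(32n/s)\big\rceil .
\end{equation}

Fix $x_0\in W$. Among the members of $W$ within distance $s$ of $x_0$, choose a maximal family $U$ with pairwise distances greater than $s/2$. It is enough to prove $|U|\le2(6n/s)^r$.

Let $\Omega$ be an alphabet consisting of the $2n$ signed unit vectors and $s$ labeled copies of the zero vector, so that $|\Omega|\le6n$. For each $x\in U$, choose a set $\Omega_x\subseteq\Omega$ of exactly $s$ letters with sum $x-x_0$. We say that a word $(\omega_1,\dots,\omega_r)\in\Omega^r$ \emph{fits} $x$ if
\[
\Big|\frac sr\sum_{i=1}^r(A\omega_i)_v-\big(A(x-x_0)\big)_v\Big|<\frac g2
\]
for all but at most $s/8$ vertices $v$.

For a uniformly random word in $\Omega_x^r$, the variables $s(A\omega_i)_v$ are independent, lie in $[-s,s]$, and have mean $(A(x-x_0))_v$. By Hoeffding's inequality, a given vertex fails with probability at most $2\exp(-rg^2/(8s^2))\le s/(16n)$. By Markov's inequality, at least $s^r/2$ words fit $x$.

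No word fits two distinct $x,y\in U$. Otherwise at most $s/4<d(x,y)/2$ vertices would satisfy $|(Ax)_v-(Ay)_v|\ge g$. Therefore $|U|s^r/2\le(6n)^r$, which proves \eqref{scale}.

Let $s_0$ be the power of two in $[2K,4K)$, so that $|W|=N(s_0)$. Applying \eqref{scale} to all $s=2^{-i}s_0\ge\max\{g,1\}$ gives
\[
\log|W|\le C\sum_{i\ge0}4^{-i}(K/g)^2\big(\log(16n/K)+i\big)^2\le C\Psi(K,g).\qedhere
\]
\end{proof}

\subsection{Approximate monotonicity of $\{\diff_\ell\}$}

If $x$ is a sparsest $\ell$-set, then removing or adding one vertex shows that
\begin{equation}\label{deg}
(Ax)_v\le\diff_\ell\quad(v\in x),\qquad (Ax)_v\ge\diff_{\ell+1}\quad(v\notin x).
\end{equation}
We use this to bound how often the differences rise through a fixed interval.

\begin{lem}\label{cross}
Let $\lambda\in\mathbb R$ and $0<g\le K$. Suppose that $1\le b_1<a_1<b_2<\dots<b_N<a_N\le K$ satisfy $\diff_{b_i}\le\lambda-g$ and $\diff_{a_i}\ge\lambda+g$ for all $i$. Then $N\le\exp(C\Psi(K,g))$.
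\end{lem}

\begin{proof}
At most $8K/g$ pairs have $a_i-b_i>g/8$, and we discard them. Consider a remaining pair $(b,a)$, and put $j=a-b\le g/8$. We assign to it a type, a set $x$, and fewer than $j$ exceptional vertices.

\emph{Type 1: $m_a-m_b\ge\lambda j$.} Let $x$ be a sparsest $b$-set. Call $v$ exceptional if $v\notin x$ and $(Ax)_v\le\lambda-j/2$. If there were $j$ such vertices, adding them to $x$ would give
\[
m_a\le m_b+j(\lambda-j/2)+\tbinom j2<m_b+\lambda j,
\]
a contradiction. By \eqref{deg}, we have
\begin{equation}\label{t1}
(Ax)_v\le\lambda-g\ \ (v\in x),\qquad (Ax)_v\ge\lambda-g/2\ \ (v\notin x\text{ not exceptional}).
\end{equation}

\emph{Type 2: $m_a-m_b<\lambda j$.} Since $\diff_a>\diff_b$, we also have $m_{a-1}-m_{b-1}<\lambda j$. Let $x$ be a sparsest $(a-1)$-set. Call $v$ exceptional if $v\in x$ and $(Ax)_v\ge\lambda+j/2$. If there were $j$ such vertices, removing them would give
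\[
m_{b-1}\le m_{a-1}-j(\lambda+j/2)+\tbinom j2<m_{a-1}-\lambda j,
\]
again a contradiction. By \eqref{deg}, we have
\begin{equation}\label{t2}
(Ax)_v\le\lambda+g/2\ \ (v\in x\text{ not exceptional}),\qquad (Ax)_v\ge\lambda+g\ \ (v\notin x).
\end{equation}

Now take two pairs $(b,a)$ and $(b',a')$ of the same type, with $a<b'$. Let $x,y$ be their sets, and let $j=a-b$ and $j'=a'-b'$. Call a vertex \emph{good} if it belongs to exactly one of $x,y$ and is exceptional for neither pair. By \eqref{t1} or \eqref{t2}, every good vertex satisfies
\[
|(Ax)_v-(Ay)_v|\ge g/2.
\]

A good vertex exists. For type 1, we have $|y\setminus x|\ge b'-b>j$, and vertices of $y\setminus x$ can be exceptional only for the first pair. For type 2, we have $|y\setminus x|\ge a'-a>j'$, and vertices of $y\setminus x$ can be exceptional only for the second pair.

The existence of one good vertex forces $d(x,y)\ge g/2$. Fewer than $j+j'\le g/4$ vertices are exceptional, so at least $d(x,y)/2$ vertices are good. Thus Lemma \ref{count}, with $g/2$ in place of $g$, applies to the sets of each type. We conclude that $N\le8K/g+2\exp(C\Psi(K,g))$, and the claim follows after increasing $C$.
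\end{proof}

\begin{thm}\label{drops}
Let $G$ be any graph on $n$ vertices, and let $0<t\le K$. Suppose that $1\le a_1<b_1\le a_2<b_2\le\dots\le a_N<b_N\le K$ satisfy $\diff_{a_i}-\diff_{b_i}\ge t$ for all $i$. Then $N\le\exp(C\Psi(K,t))$.
\end{thm}

\begin{proof}
Put $g=t/4$. Each interval $[\diff_{b_i},\diff_{a_i}]\subseteq[0,K]$ contains $[\lambda-g,\lambda+g]$ for some multiple $\lambda$ of $g$ in $(0,K]$. Hence one value of $\lambda$ serves at least $Ng/K$ indices. If $i<i'$ are consecutive among these indices, then $\diff_{b_i}\le\lambda-g$ and $\diff_{a_{i'}}\ge\lambda+g$. In particular, $b_i<a_{i'}$. Applying Lemma \ref{cross} to these pairs gives $Ng/K-1\le\exp(C\Psi(K,g))$, which implies the claim.
\end{proof}

\subsection{Exactness for almost every $k$}

We can now prove the main result.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $G$ be any graph on $n$ vertices, let $K\le n$, and let $0<\delta\le1$. Then $\mu_k<\delta K$ for all but at most
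\[
\exp\big(C\delta^{-2}\log^2(2n/K)\big)
\]
values $k\le K$. For every other $k\le K$ and every $\mu\ge\delta K$, the relaxation \eqref{al} is exact for a nonempty open interval of multipliers $\lambda$.
\end{thm}

\begin{proof}
If $K<2/\delta$, the bound exceeds $K$ once $C$ is large enough. So assume $K\ge2/\delta$, and put $K'=\min\{2K,n\}$.

Let $k\le K$ satisfy $\mu_k\ge\delta K$. By Lemma \ref{local}, there is an $\ell$ with $D_\ell\ge\delta K$ and $|\ell-k|<2/\delta$. In particular, $\ell+1\le K'$. Theorem \ref{drops}, applied to the pairs $(\ell,\ell+1)$, shows that there are at most $\exp(C\Psi(K',\delta K))$ such indices $\ell$. Each of them serves at most $4/\delta+1$ values of $k$. Since $\Psi(K',\delta K)\le4\delta^{-2}\log^2(2n/K)$, the first claim follows. The second follows from Lemma \ref{threshold}.
\end{proof}

\begin{cor}\label{cor}
The following statements hold for all graphs on $n\ge2$ vertices.
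\begin{itemize}
\item[(i)] For $0<\delta\le1$, the penalty $\mu=\delta n$ suffices for all but $\exp(C\delta^{-2})$ values of $k$.
\item[(ii)] For $\varepsilon>0$, the penalty $\mu=Cn/\sqrt{\varepsilon\log n}$ suffices for all but $n^\varepsilon$ values of $k$.
\item[(iii)] If $n\to\infty$ and $\log(2n/K)=o(\sqrt{\log n})$, then a penalty $\mu=o(K)$ suffices for all but $o(K)$ values $k\le K$.
\end{itemize}
\end{cor}

\begin{proof}
For (i), take $K=n$. For (ii), choose $\delta$ so that the bound in (i) equals $n^\varepsilon$. If this gives $\delta>1$, there are no exceptions, because $\mu_k\le k-1$. For (iii), take $\delta$ to be a large constant times $\log(2n/K)/\sqrt{\log n}$. This leaves at most $\sqrt n=o(K)$ exceptions.
\end{proof}

These proofs use only that $A$ is symmetric with zero diagonal and entries in $[0,1]$. They therefore also cover edge weights in $[0,1]$.

\subsection{A computable penalty for every $k$}

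The next bound has no exceptions. Its proof uses an exchange argument of the kind familiar from matroid theory.

\begin{thm}\label{spectral}
Let $\gamma\in\mathbb R$. Let $-\theta$ and $L-\theta$ be the smallest and the largest eigenvalue of $A-\gamma(J-I)$. Then, for every $k$,
\[
\mu_k\le\max\{2\theta,\sqrt{\theta L}\}-\gamma .
\]
\end{thm}

\begin{proof}
Put $Q=A-\gamma(J-I)+\theta I$ and $L'=\max\{L,4\theta\}$. Then $0\preceq Q\preceq L'I$, and all diagonal entries of $Q$ equal $\theta$. By Lemma \ref{local}, it is enough to prove $D_k+\gamma\le\sqrt{\theta L'}$ for every $k$.

For binary $x$, let $\varphi(x)=\frac12x^TQx=f(x)-\gamma\binom{|x|}2+\frac\theta2|x|$. Let $x$ be a sparsest $(k-1)$-set and $y$ a sparsest $(k+1)$-set. Put $z=y-x$, let $w$ be the incidence vector of the support of $z$, and put $t=|w|$. Note that $t\ge2$ is even.

Let $u$ have entries $\pm1$ on the support of $z$ and $0$ elsewhere. The vectors $x^\pm=(x+y\pm u)/2$ are binary and have sizes $k\pm e^Tu/2$. Moreover,
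\[
\varphi(x^+)+\varphi(x^-)-\varphi(x)-\varphi(y)=\tfrac14(u^TQu-z^TQz).
\]
The left-hand side is nonnegative if $e^Tu=2$, and it is at least $D_k+\gamma$ if $e^Tu=0$.

First obtain $u$ from $z$ by changing one entry $z_v=1$ to $-1$. This gives $D_k+\gamma\le\theta-(Qz)_v$. Averaging over the $(t+2)/2$ choices of $v$ yields
\begin{equation}\label{avg}
D_k+\gamma\le\theta-\frac{(w+z)^TQz}{t+2}.
\end{equation}
If $t=2$, then $w=z$ and $D_k+\gamma\le\theta\le\sqrt{\theta L'}$.

If $t\ge4$, choose $u$ uniformly subject to $e^Tu=2$. The product of two distinct nonzero entries of $u$ has mean $\kappa=(4-t)/(t(t-1))\le0$. Hence
\[
z^TQz\le\mathbb E\,u^TQu=t\theta+\kappa(w^TQw-t\theta)\le(t+1)\theta .
\]
Thus $\xi:=z^TQz/(t+2)$ lies in $[0,\theta]$. By the Cauchy--Schwarz inequality for $Q$, we have $|w^TQz|\le(t+2)\sqrt{L'\xi}$. Now \eqref{avg} gives $D_k+\gamma\le\theta+\sqrt{L'\xi}-\xi$. Since $L'\ge4\theta$, the right-hand side is nondecreasing on $[0,\theta]$, so it is at most $\sqrt{\theta L'}$.
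\end{proof}

For instance, take $\gamma=0$ and a graph with bounded least eigenvalue and maximum degree $\Delta\ge1$. Then $\mu=O(\sqrt\Delta)$ suffices for every $k$.

\section{Graphs that require large penalty parameters}\label{sec:lower}

In this section, we show that Theorem \ref{main} is close to best possible. We first reduce the task to finding quadratic forms with many sharp minima, and then give two such forms.

\subsection{From quadratic forms to graphs}

\begin{lem}\label{realize}
Let $q\ge2$ be even, and let $n_1,\dots,n_R\ge4$ be multiples of $q$. Suppose that $n=\sum_in_i$ exceeds a suitable absolute constant and that $R\le n^{1/4}$. Let $M$ be a symmetric integer matrix with $|M_{ij}|\le n_in_j/8$. Suppose that $m^*\in\mathbb R$ and $g\ge4n^{2/3}$ satisfy
\[
y^TMy\ge m^*+g\,s(y)\quad\text{for all }y\in[0,1]^R,\qquad s(y):=\sum_in_i\min\{y_i,1-y_i\}.
\]
Let $Z=\{\sum_in_iy_i\mid y\in\{0,1\}^R,\ y^TMy=m^*\}$. Then there is a graph on $n$ vertices in which $\mu_k\ge4g/q^2-1/2$ whenever $k_0<k<k_0+q$ and $k_0,k_0+q\in Z$.
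\end{lem}

\begin{proof}
Split the vertices into blocks of sizes $n_1,\dots,n_R$. Place exactly $h_{ij}=n_in_j/2+2M_{ij}$ edges between blocks $i\ne j$, and exactly $h_{ii}=n_i^2/4+M_{ii}$ edges inside block $i$. These are integers between $0$ and the number of available pairs. Choose the edge sets uniformly and independently.

For $x\in\{0,1\}^n$, let $y_i$ be the fraction of block $i$ that lies in $x$. Then
\[
\mathbb Ef(x)=\frac{|x|^2}4+y^TMy-\sum_i\frac{h_{ii}}{n_i-1}\,y_i(1-y_i),
\]
and the last sum lies in $[0,s(y)/2]$.

Let $x^\circ$ be a union of blocks nearest to $x$, so that $s:=d(x,x^\circ)=s(y)$. The value $f(x^\circ)$ is not random. The difference $f(x)-f(x^\circ)$ is a difference of two edge counts, each over a fixed set of at most $sn$ pairs. Each count is a sum of independent hypergeometric variables. For $s\ge1$, Hoeffding's inequality gives
\[
\Pr\big(|f(x)-\mathbb Ef(x)|\ge sn^{2/3}\big)\le4\exp(-sn^{1/3}/2).
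\]
At most $2^Rn^s$ vectors $x$ have a given value of $s$. By the union bound, for large $n$ some graph satisfies
\[
\big|f(x)-|x|^2/4-y^TMy\big|\le2n^{2/3}s(y)\le g\,s(y)/2\qquad\text{for all }x.
\]

In this graph, $m_\ell\le\ell^2/4+m^*$ for $\ell\in Z$. If $q$ does not divide $k$, then every $k$-set has $s(y)\ge1$, so $m_k\ge k^2/4+m^*+g/2$. Taking $j=k-k_0$ and $i=q-j$ in \eqref{muk}, we obtain $\mu_k\ge g/(ij)-1/2\ge4g/q^2-1/2$.
\end{proof}

\subsection{The dependence on $\delta$}

We use the polynomial matrices of DeVore \cite{DeV} and the Sauer--Shelah lemma \cite{Sau}. The latter states that if $W\subseteq\{-1,1\}^r$ and $|W|>\sum_{i\le t}\binom ri$, then $W$ realizes every sign pattern on some set of more than $t$ coordinates.

\begin{thm}\label{lower1}
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, there are $c_\varepsilon>0$ and arbitrarily large graphs in which at least $(1-\varepsilon)n$ values of $k$ satisfy
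\[
\mu_k\ge\frac{c_\varepsilon n}{\sqrt{\log n\,\log\log n}}.
\]
\item[(ii)] For every sufficiently small $\delta>0$, there is a graph in which at least $\exp(c\delta^{-2}/\log(1/\delta))$ values of $k$ satisfy $\mu_k\ge\delta n$.
\end{itemize}
\end{thm}

\begin{proof}
Fix a power of two $q\ge128$. Let $p$ be a prime that is large in terms of $q$, and put $r=\lceil20p^2\log_2p\rceil<p^3$.

\emph{The quadratic form.} Choose $r$ distinct polynomials of degree at most $2$ over $\mathbb F_p$. Let $F$ be the real $p^2\times r$ matrix whose columns are the incidence vectors of their graphs in $\mathbb F_p^2$. Then $F^TF$ has diagonal entries $p$ and off-diagonal entries in $\{0,1,2\}$.

For $\sigma\in\{-1,1\}^r$, the vector $F\sigma$ takes at most $(r+1)^{p^2}\le2^{0.15r}$ values. Hence, for some $b$, the set $W=\{\sigma\in\{-1,1\}^r\mid F\sigma=b\}$ has at least $2^{0.85r}$ elements. Put $t=\lfloor r/8\rfloor$. Since $\sum_{i\le r/4}\binom ri\le2^{0.82r}$, the set $W$ realizes every sign pattern on some set $T$ of $2t$ coordinates.

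Put $\nu_0=r$ and $\nu_1=\dots=\nu_r=1$, and define
\[
P(\sigma_0,\sigma)=\|F\sigma-\sigma_0b\|^2-p\sum_{i=0}^r\nu_i\sigma_i^2 .
\]
The symmetric matrix of this form is integral. Since $b$ is the image of a sign vector, $|P_{00}|=|\|b\|^2-pr|\le2r^2$ and $|P_{0i}|=|(F^Tb)_i|\le3r$ for $i\ge1$. Thus $|P_{ij}|\le3\nu_i\nu_j$ for all $i,j$. On $[-1,1]^{r+1}$ we have
\begin{equation}\label{sharp}
P(\sigma_0,\sigma)\ge-2pr+p\sum_{i=0}^r\nu_i(1-|\sigma_i|),
\end{equation}
and $P(1,\sigma)=-2pr$ for all $\sigma\in W$.

\emph{The blocks.} Put $h=2^t$. Give $t$ indices of $T$ the weights $w_i=q,2q,\dots,2^{t-1}q$, and give the other $t$ indices of $T$ the weight $w_i=qh$. Put $w_i=0$ for all remaining $i\in\{0,\dots,r\}$. The subset sums of the weights are all the multiples of $q$ in $[0,S]$, where $S=(h-1)q+tqh$.

For each $i\in\{0,\dots,r\}$, take two blocks of sizes $n_i^-=\nu_ih$ and $n_i^+=\nu_ih+w_i$, with variables $y_i^-$ and $y_i^+$. Then $n=4rh+S$ and $h\le n\le qrh$. Define the symmetric matrix $M$ by
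\[
y^TMy=\frac{h^2}{32}\,P(y^+-y^-).
\]
Its entries are integers of absolute value at most $3h^2\nu_i\nu_j/32$, so they obey the bound in Lemma \ref{realize}. We have $n_i^\pm\le2q\nu_ih$ and
\[
1-|y_i^+-y_i^-|\ge\min\{y_i^+,1-y_i^+\}+\min\{y_i^-,1-y_i^-\}.
\]
Therefore \eqref{sharp} gives $y^TMy\ge m^*+g\,s(y)$ with
\[
m^*=-\frac{prh^2}{16},\qquad g=\frac{ph}{64q}\ge\frac{pn}{64q^2r}.
\]
Since $\log n=\Theta(r)$, the conditions $2r+2\le n^{1/4}$ and $g\ge4n^{2/3}$ hold for large $p$.

\emph{The count.} The minimizers $(1,\sigma)$ with $\sigma\in W$ show that $Z$ contains every multiple of $q$ in $[2rh,2rh+S]$. Also $4rh/S\le36/q$, because $r\le9t$. By Lemma \ref{realize}, there is a graph in which at least $(1-1/q)S\ge(1-37/q)n$ values of $k$ satisfy
\begin{equation}\label{low}
\mu_k\ge\frac{pn}{16q^4r}-\frac12\ge\frac{cn}{q^4p\log p}.
\end{equation}

Since $\log n=\Theta(p^2\log p)$, we have $p\log p=\Theta(\sqrt{\log n\log\log n})$. Choosing $q\ge37/\varepsilon$ proves (i).

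For (ii), take $q=128$. By Bertrand's postulate, we can choose $p=\Theta(1/(\delta\log(1/\delta)))$ so that the right-hand side of \eqref{low} is at least $\delta n$. The number of such $k$ is at least $n/2\ge\exp(cp^2\log p)$, which proves (ii).
\end{proof}

\subsection{The dependence on $n/K$}

The next theorem shows that the factor $\log^2(2n/K)$ in Theorem \ref{main} cannot be replaced by a function of smaller order. It also shows that the range of $K$ in Corollary \ref{cor}(iii) is optimal.

\begin{thm}\label{lower2}
There are arbitrarily large graphs, and integers $K$ with $\log(2n/K)=\Theta(\sqrt{\log n})$, such that $\mu_k\ge K/300$ for at least $K/17$ values $k\le K$.
\end{thm}

\begin{proof}
Let $a$ be large and put $\rho=4^a$. We index $R=\rho^2$ blocks by the pairs $(u,v)\in\mathbb F_2^{2a}\times\mathbb F_2^{2a}$.

\emph{The quadratic form.} Let $H$ be the symmetric Hadamard matrix with entries $(-1)^{u\cdot v'+u'\cdot v}$, so that $H^2=\rho^2I$. For $y\in[0,1]^R$ and $t=e^Ty$, we have both $y^THy\le t^2$ and $y^THy\le\rho\|y\|^2$. Hence $P=3J-4H$ satisfies
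\begin{align*}
y^TPy\ge t^2-2\rho\|y\|^2&=(t-\rho)^2-\rho^2+2\rho\sum_iy_i(1-y_i)\\
&\ge-\rho^2+\rho\sum_i\min\{y_i,1-y_i\}.
\end{align*}
If $S$ is a symmetric $2a\times2a$ matrix over $\mathbb F_2$, then $H$ equals $1$ on all pairs from $L_S=\{(u,Su)\mid u\in\mathbb F_2^{2a}\}$. The incidence vector of $L_S$ therefore attains the value $-\rho^2$.

\emph{The blocks.} We use only block diagonal matrices $S$ whose first $a\times a$ block is symmetric and whose second block is diagonal. They have $N=a(a+1)/2+a$ free entries. Number these as $S_1,\dots,S_N$, with the entries of the second block last.

For each $\beta\le N$, there are a coordinate $i(\beta)$ and a set $U_\beta$ such that $(Su)_{i(\beta)}=S_\beta$ for all $u\in U_\beta$. For the entry $(i,j)$ of the first block, take $i(\beta)=i$ and the $2^a$ vectors whose first $a$ coordinates form the $j$th unit vector. For the entry $(i,i)$ with $i>a$, take $i(\beta)=i$ and the $\rho/2$ vectors with $u_i=1$.

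Write $2^\beta=\sum_{u\in U_\beta}w_{\beta,u}$ with even integers $0\le w_{\beta,u}\le2^\beta/|U_\beta|+2$. Put $h=2^{N+3}/\rho$ and
\[
n_{(u,v)}=h+\sum_{\beta:\ u\in U_\beta,\ v_{i(\beta)}=1}w_{\beta,u}.
\]
The sum is at most $2^{N+1}/\rho+2^{N+2}/\rho+2N\le h$. Thus all block sizes are even and lie in $[h,2h]$. The blocks of $L_S$ have total size $\rho h+\sum_{\beta:\,S_\beta=1}2^\beta$. As $S$ varies, this takes every even value from $\rho h$ to $\rho h+2^{N+1}-2$.

\emph{The count.} Put $K=2\rho h=2^{N+4}$. Then $\rho\le2n/K\le2\rho$ and $\log n=\Theta(a^2)$. For large $a$, Lemma \ref{realize} applies with
\[
q=2,\qquad M=\frac{h^2}{64}P,\qquad m^*=-\frac{h^2\rho^2}{64},\qquad g=\frac{\rho h}{128}=\frac K{256}.
\]
It gives $\mu_k\ge K/256-1/2\ge K/300$ for $2^N-1\ge K/17$ odd values $k\le K$.
\end{proof}

\section{Conclusions}

We have shown that, in every graph, a penalty of at least $\delta n$ is needed for only boundedly many cardinalities. For a typical $k$, the worst-case penalty is $n/(\log n)^{1/2+o(1)}$, compared with the linear guarantees of \cite{BKPP,KKP}.

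We did not close the gap of $\log(1/\delta)$ between the exponents in Corollary \ref{cor}(i) and Theorem \ref{lower1}(ii). We also did not optimize the constant in Theorem \ref{main}, so its gain is asymptotic, and it does not identify the exceptional values of $k$. For a given instance, Theorem \ref{spectral} supplies an explicit penalty, and bisection then solves \eqref{sks} without prior knowledge of the multiplier.

\begin{thebibliography}{9}
\bibitem{BKPP} O. Bihani, R. Ku\v zel, J. Povh, D. Pucher, Quantum and simulated annealing-based iterative algorithms for QUBO relaxations of the sparsest $k$-subgraph problem, arXiv:2509.08544 (2025).
\bibitem{KKP} R. Ku\v zel, M. Koniorczyk, J. Povh, Linear and quadratic penalties for cardinality constraints in unconstrained binary optimization, arXiv:2611.27623 (2026).
\bibitem{GW} N. Gusmeroli, A. Wiegele, EXPEDIS: An exact penalty method over discrete sets, arXiv:1912.09739 (2019).
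\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13--30.
\bibitem{HS} B. Huang, M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427 (2025).
\bibitem{Pis} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. V, \'Ecole Polytechnique.
\bibitem{DeV} R. A. DeVore, Deterministic constructions of compressed sensing matrices, J. Complexity 23 (2007) 918--925.
\bibitem{Sau} N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145--147.
\end{thebibliography}

\end{document}
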